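# Approximating Matroid-Constrained Arborescences to within Two Arcs per Vertex

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MATROID-CONSTRAINED ARBORESCENCE problem asks for a spanning arborescence that is independent in a given matroid on the arcs. Out-degree bounds are one special case, but a general matroid may tie together arcs anywhere in the digraph. We give additive guarantees for every matroid.

The main result is that arborescences can be approximated by the spanning sets of a single matroid. For every digraph that has an arborescence, we construct in polynomial time a matroid in which every arborescence is spanning, and in which every spanning set contains an arborescence once each vertex is given two extra outgoing arcs. Suppose now that costs are nonnegative and the natural linear program is feasible. We then find in polynomial time an arborescence that, apart from two outgoing arcs per vertex, is independent and costs at most the value of the linear program.

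Without costs, we prove that one exempt arc per vertex suffices, which is best possible. For intersecting supermodular requirements of value at most k, 2k exempt arcs per vertex suffice. These last two results also assume a feasible linear program. Their proofs are topological and do not give polynomial time constructions.

## 1. INTRODUCTION

An instance of the MATROID-CONSTRAINED ARBORESCENCE problem (MCA) consists of a digraph D = (V, E), a root s, costs c: E → ℝ₊, and a matroid N on E given by an independence oracle. The goal is a cheapest spanning out-arborescence rooted at s that is independent in N. We allow parallel arcs, and we assume throughout that every vertex is reachable from s. The problem is an intersection of three matroids, and it contains DIRECTED HAMILTONIAN PATH.

Let ρ be the rank function of N, let δ⁻(X) be the set of arcs entering X, and write x(A) = Σ_{e∈A} x_e. The natural relaxation, which we call LP-MCA, is

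  minimize Σ_e c_e x_e
  subject to x(δ⁻(X)) ≥ 1 for all nonempty X ⊆ V − s,  (1)
      x(A) ≤ ρ(A) for all A ⊆ E,        (2)
      x ≥ 0.                (3)

Singh and Lau [19] showed that a fractional spanning tree with degree bounds can be rounded with no increase in cost and one extra edge per vertex. Bansal, Khandekar and Nagarajan [5] obtained two extra arcs per vertex for arborescences with out-degree bounds and no costs. In both results, each side constraint belongs to one vertex. We ask whether an additive guarantee survives when the side constraints bear no relation to the graph.

The violation of an individual constraint cannot be bounded. Take m internally disjoint paths of m arcs each from s to a vertex z, and add an arc from z to every internal vertex. Give each path its own color, and let N allow one arc of each color, with the added arcs unconstrained. Putting 1/m on the path arcs and 1 on the added arcs satisfies (1)–(3). Every arborescence, however, contains a whole path, and so uses one color m times.

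The offending arcs in this example have distinct tails, which suggests a different measure. Call a set of arcs **t-light** if every vertex is the tail of at most t of them. A set **violates N by at most t** if it becomes independent after a t-light set is deleted. When N expresses out-degree bounds B_v, this says exactly that the out-degrees are at most B_v + t.

Our main theorem concerns the digraph alone.

**THEOREM 1.1.** *Given D and s, one can construct in polynomial time a matroid M on E, with a polynomial time independence test, such that:*

*(a) Every arborescence is a spanning set of M.*

*(b) For every spanning set I of M, one can find in polynomial time a 2-light set J ⊆ E such that I ∪ J contains an arborescence. If D is strongly connected, then so is (V, I ∪ J).*

The matroid M depends on neither the costs nor the side constraints. Algorithms for constrained matroid bases therefore carry over to arborescences, at the price of two arcs per vertex.

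**THEOREM 1.2.** *Suppose LP-MCA is feasible. There is a polynomial time algorithm that returns an independent set I of N and a 2-light set J such that I ∪ J contains an arborescence and c(I) is at most the value of LP-MCA. If D is strongly connected, then so is (V, I ∪ J).*

The arcs of J are exempt from the cost as well as from the matroid. This is unavoidable: even for out-degree bounds, arborescences with constant additive violation can cost an unbounded multiple of the value of the linear program [5].

Without costs, a single arc per vertex is enough.

**THEOREM 1.3.** *If LP-MCA is feasible, then some arborescence violates N by at most one. Equivalently, it becomes independent after the arcs of some vertex-disjoint directed paths are deleted.*

The example above shows that one cannot be replaced by zero. As an illustration, suppose every nonempty subset of V − s is entered by at least k arcs, and the arcs are colored with each color used at most k times. Then x = 1/k is feasible, so some arborescence is rainbow outside a family of disjoint paths. For a uniform out-degree bound, the theorem shows that the linear program determines the least possible maximum out-degree to within one.

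The method extends to higher connectivity. An integer function f on the nonempty subsets of V is *intersecting supermodular* if f(X) + f(Y) ≤ f(X ∩ Y) + f(X ∪ Y) whenever X ∩ Y ≠ ∅. A set F ⊆ E *covers* f if |F ∩ δ⁻(X)| ≥ f(X) for every nonempty X. Rooted k-arc-connectivity is the standard example.

**THEOREM 1.4.** *Let k ≥ 1 be an integer, and let f ≤ k be intersecting supermodular. Suppose some x satisfies (2), (3) and x(δ⁻(X)) ≥ f(X) for every nonempty X. Then some cover of f violates N by at most 2k.*

Theorems 1.3 and 1.4 are existence theorems. They carry no cost guarantee, and we do not know how to find their solutions in polynomial time.

### 1.1 Techniques

Iterative relaxation [19] discards a constraint once few fractional variables remain in it. With a general matroid, the arcs leaving one vertex can lie in many different tight constraints. Discarding these constraints one at a time may then charge that vertex many times. We instead simplify the connectivity constraints and leave N intact.

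For Theorem 1.1, we decompose the digraph recursively into strong components. This gives a laminar family of |V| − 1 sets and one reserved outgoing arc per vertex. Given the reserved arcs, it suffices to enter each set of the family. We ask for a *different* entering arc for each set, which is a transversal matroid condition. This asks for too much, since one arc of an arborescence may enter many nested sets. The key lemma charges the surplus to distinct tails, so a second extra arc per vertex pays for it.

For Theorems 1.3 and 1.4, we split the arcs into a set that nearly satisfies N and a set whose deletion preserves the required connectivity. The topological Hall theorem reduces this to a lower bound on the homological connectivity of the complex of deletable sets. Both of our lower bounds again come from charging to tails.

### 1.2 Related Work

Fürer and Raghavachari [10] approximated the minimum degree spanning tree to within one. Win [21] had earlier given a toughness condition for bounded degree spanning trees. Goemans [11] obtained optimal cost with violation two by reducing the problem to matroid intersection, and Singh and Lau [19] lowered the violation to one. Theorem 1.2 follows Goemans' plan of arriving at two matroids. He turns the degree constraints into a matroid, whereas we do so for the connectivity constraints.

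Zenklusen [22] allowed a separate matroid on the edges at each vertex of an undirected graph, and obtained optimal cost with violation eight. Linhares, Olver, Swamy and Zenklusen [15] round intersections of several matroids, keeping one exact and violating the others multiplicatively. An arborescence needs two matroids to be exact.

For digraphs, the closest result is the additive two of Bansal, Khandekar and Nagarajan [5] for out-degree bounds. They also treat intersecting supermodular requirements, and our count in Section 5 adapts their idea of classifying tight sets by the constrained vertices they contain. Local search algorithms [9, 14] have an additive error that grows with |V|. Bansal et al. [4] showed that the linear program has a multiplicative gap for arborescences with bounds on general arc sets.

The decomposition in Section 2 is a loop nesting forest, a notion going back to Tarjan [20]. The use of topology to combine a matroid with a simplicial complex is due to Aharoni and Berger [1] and to Kalai and Meshulam [12], and Lemma 4.1 is a form of their principle. The induction in Lemma 4.2 is modeled on the study of greedoid complexes by Björner, Korte and Lovász [8].

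### 1.3 Organization

Section 2 constructs the matroid of Theorem 1.1. Section 3 uses it to prove Theorem 1.2 and to handle overlapping cardinality constraints. Theorem 1.3 is proved in Section 4, and Theorem 1.4 in Section 5. Throughout, tails(A) denotes the set of tails of the arcs in A.

## 2. A MATROID FOR ARBORESCENCES

The procedure in Figure 1 builds a laminar family 𝓛 and a set Φ of reserved arcs. Both start empty, and the initial call is Decompose(V, s). In a call Decompose(U, v), we say that v is the *leader* of U.

> **Decompose(U, v)**
>
> 1. Output v.
> 2. Let K₁, …, K_p be the strong components of D[U − v], ordered so that arcs between components go from lower to higher index. These are the *children* of U.
> 3. For i = 1, …, p:
>
>    (a) Add K_i to 𝓛.
>
>    (b) If some arc goes from K_i to U − K_i, add one such arc to Φ and let v_i be its tail. Otherwise let v_i be any vertex of K_i.
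>
>    (c) Call Decompose(K_i, v_i).

**Figure 1: The decomposition**

Every vertex is a leader exactly once. Hence |𝓛| = |V| − 1, and Φ is 1-light. Order the vertices as they are output. Each member of 𝓛 is then an interval that begins with its leader. It avoids s and induces a strongly connected subgraph.

**LEMMA 2.1.** *(i) If an arc enters K ∈ 𝓛, then its tail precedes every vertex of K.*

*(ii) Let U ∈ 𝓛 ∪ {V}, with D[U] strongly connected. Then every vertex of U reaches the leader of U along arcs of Φ.*

PROOF. For (i), let w be the tail. Let U be the smallest member of 𝓛 ∪ {V} containing K and w, and let K′ be the child of U containing K. Then w ∉ K′. So w is either the leader of U or a vertex of another child. That child sends an arc to K′ and therefore precedes it.

For (ii), use induction on |U|. Since D[U] is strongly connected, Step 3(b) reserves an arc for every child. A vertex of K_i reaches v_i along Φ by induction. The reserved arc at v_i ends at the leader of U or in a child of larger index. Repeating this, we arrive at the leader of U. □

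So, given Φ, only the cuts in 𝓛 matter.

**LEMMA 2.2.** *If F ⊆ E has an arc entering each member of 𝓛, then F ∪ Φ contains an arborescence. If moreover D is strongly connected, then so is (V, F ∪ Φ).*

PROOF. We show by induction along the vertex order that every vertex is reachable from s in F ∪ Φ. A vertex v ≠ s is the leader of some K ∈ 𝓛. An arc of F enters K. Its tail precedes v by Lemma 2.1(i), and so is reachable. Its head reaches v along Φ by Lemma 2.1(ii).

For the second statement, apply Lemma 2.1(ii) with U = V. □

The next lemma is the counting step. It holds for every subfamily of 𝓛, as Hall's theorem requires.

**LEMMA 2.3.** *Let 𝒦 ⊆ 𝓛 have μ inclusion-minimal members, and let A be the set of arcs that enter some member of 𝒦. Then |𝒦| ≤ μ + |tails(A)|.*

PROOF. Let K be a member of 𝒦 that is not minimal. Among the members of 𝒦 properly contained in K, let K′ have the earliest leader. Since D[K] is strongly connected, some arc goes from a vertex w ∈ K − K′ into K′. Thus w ∈ tails(A).

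By Lemma 2.1(i), w precedes the leader of K′. Every member of 𝒦 properly contained in K is an interval that starts no earlier than that leader, so none of them contains w. Hence K is the smallest member of 𝒦 containing w. Different non-minimal members therefore give different vertices of tails(A). □

**Proof of Theorem 1.1.** Form a bipartite graph with sides E ∪ V and 𝓛. Join an arc to K if it enters K. Join a vertex u to K if some arc with tail u enters K. Let M⁺ be the transversal matroid of this graph on E ∪ V, and let M = M⁺/V be obtained by contracting V. Ranks in M can be computed by bipartite matching.

Let T be an arborescence. We check Hall's condition for matching all of 𝓛 into T ∪ V. Take 𝒦, μ and A as in Lemma 2.3. The minimal members of 𝒦 are disjoint and avoid s, so they are entered by μ distinct arcs of T. Thus 𝒦 has at least μ + |tails(A)| ≥ |𝒦| neighbors in T ∪ V.

It follows that M⁺ has rank |𝓛|, and that I ⊆ E spans M exactly when 𝓛 can be matched into I ∪ V. In particular, (a) holds.

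For (b), find a matching of 𝓛 into I ∪ V. Whenever a set K is matched to a vertex u, choose an arc with tail u that enters K. The chosen arcs form a 1-light set Ψ, and I ∪ Ψ enters every member of 𝓛. By Lemma 2.2, J = Φ ∪ Ψ has the required properties. □

## 3. A +2 APPROXIMATION ALGORITHM

With M in place of the connectivity constraints, only two matroids remain. The algorithm is shown in Figure 2. It does not solve LP-MCA, which appears only in the analysis.

> **MCA Algorithm**
>
> 1. Construct the matroid M of Theorem 1.1.
> 2. By weighted matroid intersection, find a cheapest base I of M that is independent in N. If there is none, report that LP-MCA is infeasible.
> 3. Compute J by Theorem 1.1(b), and return I and J.

**Figure 2: MCA Algorithm**

We use two theorems of Edmonds (see [18]). First, a nonnegative vector satisfying (1) dominates a convex combination of incidence vectors of arborescences. Second, the base polytope of one matroid meets the independence polytope of another in an integral polytope.

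**Proof of Theorem 1.2.** Let x be an optimal solution of LP-MCA. It dominates a convex combination of arborescences, and each of these contains a base of M by Theorem 1.1(a). So x dominates a point y of the base polytope of M.

Since 0 ≤ y ≤ x, the point y also lies in the independence polytope of N. By integrality, some base of M is independent in N and costs at most c·y ≤ c·x. Step 2 finds such a base, and Theorem 1.1(b) gives the remaining claims. □

For example, suppose D has a strongly connected spanning subgraph with out-degrees at most B_v. Then the algorithm finds one with out-degrees at most B_v + 2.

Other algorithms for matroid bases can be used in Step 2. The following application has side constraints that need not form a matroid.

**COROLLARY 3.1.** *Let E₁, …, E_q ⊆ E have integer bounds b₁, …, b_q, with each arc in at most Δ ≥ 1 of these sets. Suppose some x ≥ 0 satisfies (1) and x(E_j) ≤ b_j for all j. Then one can find in polynomial time a set I and a 2-light set J such that I ∪ J contains an arborescence, c(I) ≤ c·x, and |I ∩ E_j| ≤ b_j + Δ − 1 for all j.*

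PROOF. As above, x dominates a point y of the base polytope of M, and y satisfies the bounds. Whenever such a fractional base exists, the algorithm of Király, Lau and Singh [13] returns a base of cost at most c·y that exceeds each upper bound by at most Δ − 1. Apply Theorem 1.1(b) to this base. □

## 4. A +1 EXISTENCE THEOREM

The algorithm pays separately for Φ and for Ψ. To get down to one arc per vertex, we give up the fixed decomposition.

For A ⊆ E, let κ(A) be the largest number of pairwise disjoint nonempty subsets of V − s that no arc of D − A enters. If x is feasible for LP-MCA, then κ(A) ≤ x(A) ≤ ρ(A). We prove Theorem 1.3 under the weaker hypothesis

  κ(A) ≤ ρ(A) for all A ⊆ E.  (4)

This can be viewed as a directed and matroidal counterpart of Win's toughness condition [21].

### 4.1 Reducing to a connectivity bound

For a simplicial complex C, let η(C) be the largest m such that the reduced rational homology of C vanishes in all degrees up to m − 2. Thus η({∅}) = 0, and η(C) = ∞ if all reduced homology vanishes. We write C[A] for the subcomplex induced on A. We need the following standard facts (see [7] and [2, Section 3]).

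- **(T1)** The join of two complexes satisfies η(C ∗ C′) ≥ η(C) + η(C′).
- **(T2)** The complex of independent sets of a matroid has η at least its rank. If the matroid has a coloop, then η = ∞.
- **(T3)** If e is a vertex of C, with deletion C − e and link lk(e), then η(C) ≥ min{η(C − e), η(lk(e)) + 1}. This follows from the Mayer–Vietoris sequence.
- **(T4)** (Topological Hall theorem [3, 16].) Let W₁, …, W_m be disjoint sets of vertices of C. If η(C[⋃_{i∈Z} W_i]) ≥ |Z| for every nonempty Z ⊆ {1, …, m}, then some face of C has exactly one vertex in each W_i.

Let ℱ be a nonempty family of subsets of E that is closed under taking supersets. Its *deletion complex* is K = {τ ⊆ E : E − τ ∈ ℱ}.

**LEMMA 4.1.** *Let t ≥ 1 be an integer. Suppose that*

  *η(K[A]) ≥ |A| − ρ(A) − t·|tails(A)| for all A ⊆ E.*

*Then some member of ℱ violates N by at most t.*

PROOF. The t-light sets form a partition matroid, with rank function π say. The sets that violate N by at most t are the independent sets of the union C of this matroid with N. We claim that for nonempty A,

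  η(C[A]) ≥ ρ(A) + t·|tails(A)|.  (5)

By (T2), we may assume that C[A] has no coloop. By the matroid union theorem, its rank is the minimum of |A − Y| + ρ(Y) + π(Y) over Y ⊆ A. For a minimizer Y, every element of A − Y is a coloop. So Y = A, and the rank is ρ(A) + π(A). If a vertex were the tail of at least one but at most t arcs of A, those arcs would be coloops too. Hence π(A) = t·|tails(A)|, and (T2) gives (5).

Now place C and K on disjoint copies of E and take their join. For e ∈ E, let W_e consist of the copies of e that are vertices of the join. By (T1), (5) and the hypothesis, (T4) applies. It partitions E into a face σ of C and a face τ of K. Then σ = E − τ belongs to ℱ and violates N by at most t. □

### 4.2 A counting argument

Let ℱ now consist of the arc sets that contain an arborescence, and write K_D for its deletion complex. For A ⊆ E, let R be the set of vertices reachable from s in D − A, and put

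  d(D, A) = κ(A) + |tails(A) − R|.

The idea is that, unless R = V, restoring one suitable arc of A to D − A lowers this number.

**LEMMA 4.2.** *For every digraph D in which all vertices are reachable from s, and every arc set A, we have η(K_D[A]) ≥ |A| − d(D, A).*

PROOF. We use induction on |A|. The case A = ∅ is trivial. If A ≠ ∅ and R = V, then K_D[A] is a nonempty simplex and η = ∞. So assume R ≠ V. We first find an arc e ∈ A with

  d(D, A − e) ≤ d(D, A) − 1.  (6)

Neither term of d increases when an arc is removed from A, so it is enough to lower one of them.

1. *Some vertex of tails(A) lies outside R.* Take a shortest path in D from R to tails(A) − R. Its first arc e leaves R, so e ∈ A. Its internal vertices lie outside R ∪ tails(A), so its other arcs are not in A. The last vertex of the path is therefore reachable in D − (A − e), and the second term of d drops.

2. *All of tails(A) lies in R.* Since R ≠ V, the digraph D − A has a strong component Y, not containing s, that none of its arcs enters. Some arc e of D enters Y. It belongs to A, so its tail is in R, and all of Y is reachable in D − (A − e). A subset of V − s that is not entered in D − (A − e) contains no reachable vertex, so it is disjoint from Y. Adding Y to a family that attains κ(A − e) shows that κ(A) ≥ κ(A − e) + 1.

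This proves (6). Deleting e from K_D[A] leaves K_D[A − e]. By induction and (6),

  η(K_D[A − e]) ≥ |A| − 1 − d(D, A − e) ≥ |A| − d(D, A).

If e is not a vertex of K_D[A], the two complexes are equal and we are done.

Otherwise all vertices are reachable from s in D − e, and the link of e is K_{D−e}[A − e]. Since (D − e) − (A − e) = D − A, we have d(D − e, A − e) ≤ d(D, A). By induction,

  η(lk(e)) + 1 ≥ |A| − d(D, A).

The lemma now follows from (T3). □

**Proof of Theorem 1.3.** By (4), d(D, A) ≤ ρ(A) + |tails(A)| for all A. Lemma 4.2 therefore supplies the hypothesis of Lemma 4.1 with t = 1. We obtain an arc set that contains an arborescence T and violates N by at most one, and then T also violates N by at most one.

A subset of T is 1-light exactly when it is the arc set of a family of vertex-disjoint directed paths. This gives the equivalent form. □

## 5. A +2k EXISTENCE THEOREM

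Let f and x be as in Theorem 1.4. Since x ≤ 1 by (2), the set E covers f. Let K be the deletion complex of the family of covers of f. As x(A) ≤ ρ(A), Theorem 1.4 follows from Lemma 4.1 with t = 2k and the next lemma.

**LEMMA 5.1.** *For every A ⊆ E, we have η(K[A]) ≥ |A| − x(A) − 2k·|tails(A)|.*

Fix a nonempty A. Write S = tails(A) and δ(X) = δ⁻(X) ∩ A. Once the arcs outside A are included, the remaining requirement is

  g(X) = f(X) − |δ⁻(X) − A|.

The function g is integral, intersecting supermodular and at most k. Moreover x(δ(X)) ≥ g(X) for every nonempty X. Define

  Q = {y ∈ [0,1]^A : y(δ(X)) ≥ g(X) for all nonempty X ⊆ V},  P = Q + ℝ₊^A.

A bounded face of P is the set of minimizers of some strictly positive linear function, so it is also a face of Q.

We count the tight constraints on such a face by uncrossing. In iterative relaxation, a count of this kind produces a constraint to discard. Here it shows that the face has large dimension.

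### 5.1 A counting argument

**CLAIM 5.2.** *Let G be a bounded face of P on which no coordinate vanishes identically. Then dim G ≥ |A| − x(A) − 2k|S|.*

PROOF. Take y in the relative interior of G, so that y > 0. Call X *tight* if y(δ(X)) = g(X). Then |A| − dim G is the rank of the incidence vectors of the sets δ(X) with X tight, together with the singletons {e} with y_e = 1. We bound this rank.

Suppose two tight sets X and Y intersect. Supermodularity of g and positivity of y show that X ∩ Y and X ∪ Y are tight, and that

  χ_{δ(X)} + χ_{δ(Y)} = χ_{δ(X∩Y)} + χ_{δ(X∪Y)}.

By the usual uncrossing argument (see [19, Lemma 2.3]), the vectors of a maximal laminar family 𝒯 of tight sets span the vectors of all tight sets. Every arc of A enters a tight set, since otherwise its coordinate could be lowered. Hence every arc of A enters a member of 𝒯.

Call X ∩ S the *trace* of X. Call X ∈ 𝒯 *outer* if no larger member of 𝒯 containing X has the same trace. If Y ⊆ X have the same trace, then no arc of A has its tail in X − Y, so δ(Y) ⊆ δ(X). In particular, every arc of A enters an outer set.

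For an outer set X, consider the following subsets of δ(X):

- the sets δ(Y), where Y ∈ 𝒯 lies in X and has the same trace as X;
- the singletons {e}, where e ∈ δ(X) and y_e = 1.

They form a laminar family, and each has integer y-value. Replace each distinct member by what remains after removing its maximal proper submembers. This preserves the span and gives disjoint sets of integer y-value. Each nonempty one has value at least one, because y > 0. The family therefore has rank at most y(δ(X)) = g(X).

As X ranges over the outer sets, these families span all the vectors in question. So |A| − dim G ≤ Σ_{X outer} g(X).

The outer sets with empty trace are pairwise disjoint, so they contribute at most Σ x(δ(X)) ≤ x(A). Each nonempty trace belongs to exactly one outer set. The nonempty traces form a laminar family on S, so there are fewer than 2|S| of them, and each contributes at most k. □

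**Proof of Lemma 5.1.** We follow the idea of the hull complex of Bayer and Sturmfels [6]. It rests on the fact that the bounded faces of a nonempty pointed polyhedron form a contractible complex (see [17, Section 4.4]). Let B be this complex for P. For e ∈ A, let B_e consist of the bounded faces on which y_e = 0.

For nonempty τ ⊆ A, the intersection of the B_e with e ∈ τ is the complex of bounded faces of

  {y ∈ P : y_e = 0 for all e ∈ τ}.

It is therefore empty or contractible. It is nonempty exactly when the incidence vector of A − τ lies in Q, that is, when τ ∈ K[A]. By the nerve theorem [7], K[A] has the same homology as B′ = ⋃_e B_e.

Let m = ⌈|A| − x(A) − 2k|S|⌉. We may assume m ≥ 1. By Claim 5.2, B′ contains every face of B of dimension less than m. So B′ and B have the same reduced homology in all degrees up to m − 2. Since B is contractible, η(K[A]) ≥ m. □

This completes the proof of Theorem 1.4.

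## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

For rooted connectivity in digraphs, an additive guarantee does not require the side constraints to sit at the vertices. The error can be charged to tails, whatever the matroid.

The main question left open is whether the arborescence of Theorem 1.3 can be found in polynomial time. We do not know this even for out-degree bounds, where our algorithm has the same additive error as that of [5]. We also do not know whether Theorem 1.2 holds with a 1-light set J, or whether the bound in Theorem 1.4 can be made independent of k.
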